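# The Price of Plug-In Feasibility Tests in Constrained Selection of the Best

Claude

*Autonomous unpublished manuscript*

Chance constrained selection of the best rests on a simple feasibility test: take a fixed number of replications and evaluate the constraint on their empirical distribution. We study how much any other distribution-free test can gain over this plug-in test. We allow every constraint $F(P)\le\gamma$ in which $F$ is 1-Lipschitz in total variation, with no assumption of convexity, symmetry, or finite dimension. Suppose that sequential tests can check the constraint at every level $\gamma$, under every output distribution, with tolerance $\delta$, error at most $1/8$, and at most $n$ expected replications. We prove that the plug-in test then checks it with tolerance $4\delta$ and error $\alpha$ using $O(n\log(2n)/\delta+\log(2/\alpha)/\delta^2)$ replications. The known general argument needs order $n^2$. We also determine the exact worst-case bias of the plug-in estimate from $N$ replications, in the limit where $n\log n/N\to t$ and the competing tests have vanishing tolerance and error. As $t\to0$, this bias is asymptotic to $t/2$ for general constraints and to $t/8$ for families of randomized chance constraints.

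*Keywords:* simulation; ranking and selection; chance constraints; distribution-free tests; sample average approximation

## 1. Introduction

In constrained ranking and selection, a simulated solution is acceptable only if the distribution of its secondary output meets a requirement. Procedures for constraints on means, such as those of Andradóttir and Kim (2010), assume normal outputs. Some assumption is needed, because an unrestricted mean cannot be tested (Bahadur and Savage 1956).

Hong et al. (2015) observed that chance constraints avoid this difficulty. Their procedure for *chance constrained selection of the best* (CCSB) counts violations in a sample of fixed size. The test is valid for every output distribution, and the fixed sample size allows its observations to be reused for selection.

Their work raises two questions. Which other constraints admit such a test? And how much is lost by using the empirical distribution when one could design a sequential test for the constraint at hand? For one chance constraint, the count is a sufficient statistic. For a large family of chance constraints, a dominance requirement, or the feasibility of an entire stochastic program, the empirical value can be badly biased.

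Savings are sometimes possible. On $d$ outcomes, the constraints $P(A)\le |A|/d+\gamma$ for all events $A$ bound the distance from $P$ to the uniform distribution. At a small fixed tolerance, the plug-in estimate of this distance needs order $d$ observations, whereas order $d/\log d$ suffices (Valiant and Valiant 2011). Similar logarithmic savings hold for entropy (Wu and Yang 2016) and for broad classes of additive functionals (Hao and Orlitsky 2020).

In this paper we show that, up to constant factors in a fixed tolerance, a logarithm is the largest possible saving for *any* constraint that is Lipschitz in total variation. We then compute the worst case exactly in an asymptotic regime. As a consequence, the two-stage design of Hong et al. (2015) extends to every such constraint that admits distribution-free tests with bounded expected cost.

The closest general results that we know use a birthday argument: when $N\gg n^2$, a sample of size $n$ from the empirical distribution of $N$ observations looks like a fresh sample. Shalev-Shwartz et al. (2010) use this to show that the empirical optimal value of a learnable stochastic program is consistent. A similar quadratic gap appears in the characterization of testable learning by Gollakota et al. (2023). Sharper results use additional structure, such as symmetry (Valiant 2011), additivity (Valiant and Valiant 2011, Polyanskiy and Wu 2019), or a shattered set (Blais et al. 2021).

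Our proofs borrow Poisson sampling, moment matching, and the duality between priors and linear estimators from this literature; see also Raskhodnikova et al. (2009). Complex-analytic treatment of Poisson mixtures appears in Polyanskiy and Wu (2019). Three steps take us from these tools to arbitrary constraints and exact constants. We place moment-matched weights on independent draws from the unknown distribution, which removes the need for symmetry. We change the weights in many small steps, which removes the need for additivity. Finally, we describe undetectable changes through the Fourier transform in the plane.

Section 2 gives the formulation. Section 3 proves the finite-sample bound, and §4 determines the exact asymptotic bias. Section 5 treats selection, §6 gives two examples, and §7 concludes.

## 2. Problem Formulation

A replication produces an output $Y$ with unknown law $P$ on a measurable space $\Omega$. Write $d(P,Q)=\sup_A|P(A)-Q(A)|$, let $\mathbf e_y$ be the point mass at $y$, and let $P_N$ be the empirical law of $N$ independent replications. Logarithms are natural.

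A *risk functional* is a real function $F$ on all laws on $\Omega$ such that
$$|F(P)-F(Q)|\le d(P,Q). \tag{1}$$
We assume that $F(\sum_jw_j\mathbf e_{y_j}+(1-\sum_jw_j)P)$ is measurable in the finitely many points $y_j$. This is automatic when $\Omega$ is countable. A solution is feasible if $F(P)\le\gamma$.

A risk functional is a *chance family* if
$$F(P)=\sup_{f\in\mathcal A}\Big\{\int f\,dP-\gamma_f\Big\} \tag{2}$$
for a countable set $\mathcal A$ of measurable functions $f:\Omega\to[0,1]$. Indicators give ordinary chance constraints, including the joint and multiple constraints of Hong et al. (2015). A general $f$ gives a *randomized* chance constraint, because $\int f\,dP=\Pr\{U<f(Y)\}$ for an independent uniform variable $U$.

Many nonconvex functionals also satisfy (1). Examples are the smallest violation probability over a set of decisions and, after rescaling, the variance or conditional value-at-risk of a bounded output.

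Let $n\ge1$ and $a\le b$. An *$(n,\beta)$-test for $(a,b)$* is a possibly sequential and randomized test with the following properties under every law $P$:

- Its expected number of replications is at most $n$.
- It accepts with probability at least $1-\beta$ if $F(P)\le a$.
- It rejects with probability at least $1-\beta$ if $F(P)>b$.

We call $F$ *$(n,\delta,\beta)$-checkable* if such a test exists for $(\gamma-\delta,\gamma)$ for every real $\gamma$. The tests may use complete knowledge of $F$ and unlimited computation. We compare them with the plug-in estimate $F(P_N)$, whose worst-case bias is
$$B_N(F)=\sup_P|\mathrm EF(P_N)-F(P)|.$$

Changing one observation changes $F(P_N)$ by at most $1/N$. The bounded differences inequalities (Boucheron et al. 2013) therefore give
$$\operatorname{Var}F(P_N)\le\frac1{4N},\qquad \Pr\{\pm[F(P_N)-\mathrm EF(P_N)]>x\}\le e^{-2Nx^2}. \tag{3}$$
The remaining task is to control the bias.

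## 3. Feasibility Tests

### 3.1. The Plug-In Test

Let $L=\lceil\log(60n)\rceil$ and, for $0<\alpha<1$, let
$$N(n,\delta,\alpha)=\left\lceil\max\left\{\frac{1280\,nL}{\delta},\ \frac{\big(16+\sqrt{2\log(1/\alpha)}\big)^2}{\delta^2}\right\}\right\rceil. \tag{4}$$

**Procedure 1 (Plug-In Feasibility Test)**

*Step 1.* Take $N=N(n,\delta,\alpha)$ replications.

*Step 2.* Declare the solution feasible if and only if $F(P_N)\le\gamma-2\delta$.

**Theorem 1.** *Let $F$ be a risk functional, let $N\ge1$, and put $\epsilon=320nL/N$. If an $(n,1/8)$-test for $(a,b)$ exists, then for every $P$,*
$$F(P)\le a-\epsilon\ \Longrightarrow\ \mathrm EF(P_N)\le b+\epsilon+8/\sqrt N, \tag{5}$$
$$F(P)>b+\epsilon\ \Longrightarrow\ \mathrm EF(P_N)\ge a-\epsilon-8/\sqrt N. \tag{6}$$
*In particular, if $F$ is $(n,\delta,1/8)$-checkable, then*
$$B_N(F)\le\delta+\frac{640\,nL}{N}+\frac8{\sqrt N}. \tag{7}$$

Combining (3), (4), and (7) gives the validity of the procedure.

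**Corollary 1.** *If $F$ is an $(n,\delta,1/8)$-checkable risk functional and $N=N(n,\delta,\alpha)$, then each of the events $\pm[F(P_N)-F(P)]>2\delta$ has probability at most $\alpha$. Hence Procedure 1 is an $(N,\alpha)$-test for $(\gamma-4\delta,\gamma)$.*

**Remark 1.** The theorem also yields lower bounds. If the plug-in bias at a single law is $B$, then tests that make $F$ $(n,\delta,1/8)$-checkable must satisfy $nL\ge N(B-\delta-8/\sqrt N)/640$.

### 3.2. Random Populations

Fix $P$. A *profile* is a finite measure $\nu$ on $[0,\infty)$ for which $\nu(dw)/w$ is finite on $(0,\infty)$. Let $w_1,w_2,\ldots$ be the points of a Poisson process with intensity $\nu(dw)/w$, and let $Y_1,Y_2,\ldots$ be independent draws from $P$. Define
$$\mu_\nu=\nu(\{0\})P+\sum_jw_j\mathbf e_{Y_j},\qquad Q_\nu=\mu_\nu/\|\mu_\nu\|,$$
where $\|\cdot\|$ is the total mass of the variation. Set $Q_\nu=P$ if $\mu_\nu=0$. Then $\mathrm E\|\mu_\nu\|=\|\nu\|$, and adding profiles amounts to adding independent random measures. The triangle inequality gives, for every law $Q$,
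$$d(Q_\nu,Q)\le\|\mu_\nu-Q\|. \tag{8}$$

Write $q_r(u)=e^{-u}u^r/r!$, with $q_{-1}=0$. For a parameter $M>0$ and $r\ge1$, put
$$\lambda_r(\nu)=\int q_r(Mw)\frac{\nu(dw)}w=\frac Mr\int q_{r-1}(Mw)\,\nu(dw). \tag{9}$$
The last expression defines the contribution of $w=0$.

Let $\Delta(\nu,\nu')$ be the total variation distance between sequences of independent Poisson variables with means $\lambda_r=\lambda_r(\nu)$ and $\lambda'_r=\lambda_r(\nu')$. The standard coupling and Hellinger bounds are
$$\Delta\le\sum_r|\lambda_r-\lambda'_r|,\qquad \Delta^2\le\sum_r\big(\sqrt{\lambda_r}-\sqrt{\lambda'_r}\big)^2. \tag{10}$$

**Lemma 1.** *If an $(n,\beta)$-test for $(a,b)$ exists, then*
$$\Pr\{F(Q_\nu)>a\}+\Pr\{F(Q_{\nu'})\le b\}\ge1-2\beta-\Delta(\nu,\nu')-\mathrm E\min\Big\{1,\frac n{M\|\mu_\nu\|}\Big\}.$$
*The same bound holds with $\nu$ and $\nu'$ interchanged on the left.*

**Proof.** Given $\mu_\nu$, draw $K\sim\mathrm{Poisson}(M\|\mu_\nu\|)$ independent observations from $Q_\nu$. Equivalently, take $\mathrm{Poisson}(Mw_j)$ copies of each $Y_j$, add $\mathrm{Poisson}(M\nu(\{0\}))$ fresh draws from $P$, and shuffle.

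Regard the copies of each $Y_j$ as a group, and each fresh draw as a group of size one. By Poisson marking, the numbers of groups of sizes $r=1,2,\ldots$ are independent Poisson variables with means (9). Given these numbers, the values attached to the groups are independent with law $P$, whatever the profile. The samples under $\nu$ and $\nu'$ are therefore within distance $\Delta$ in law.

Run the test on this sample, and call it unfinished if it needs more than $K$ observations. By Markov's inequality, this has conditional probability at most
$$\mathrm E[n/(K+1)\mid\mu_\nu]\le n/(M\|\mu_\nu\|).$$
Under $\nu$, the probability of rejection is at most $\beta+\Pr\{F(Q_\nu)>a\}$. By comparison with $\nu'$, the probability of acceptance is at most $\Delta+\beta+\Pr\{F(Q_{\nu'})\le b\}$. The three outcomes have total probability one, which proves the first bound. For the second, apply the comparison with $\nu'$ to rejection. ∎

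### 3.3. Proof of Theorem 1

The oscillation of $F$ is at most one, so we may assume $\epsilon<1$. Put $M=4n$ and $W=L/(16M)$. Then $1/N\le W$.

Markov's inequality for polynomials states that $\max|g'|\le(2L^2/W)\max|g|$ on $[0,W]$ when $g$ has degree at most $L$. On these polynomials, the functional $g\mapsto g(1/N)-g(0)$ thus has norm at most $128nL/N$. By finite-dimensional duality, it is a finite combination of point evaluations in $[0,W]$ with at most that total absolute weight.

The functional vanishes on constants. The combination therefore has the form $\xi_0-\xi_1$, where $\xi_0$ and $\xi_1$ are positive measures with the same mass
$$\eta\le64nL/N=\epsilon/5.$$
Consequently, the profiles
$$\nu_0=\mathbf e_0+\xi_0,\qquad \nu_1=\mathbf e_{1/N}+\xi_1$$
have equal moments of orders $0,\ldots,L$.

In the power series of $q_0(u),q_1(u),\ldots$, the absolute values of the coefficients of $u^j$ sum to $2^j/j!$. Since $\|\nu_0\|+\|\nu_1\|\le2.4$, equations (9) and (10) give
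$$\Delta(\nu_0,\nu_1)\le2.4M\sum_{j>L}\frac{(L/8)^j}{j!}\le9.6n\sum_{j>L}e^{-j}\le5.6ne^{-L}<0.1.$$
Here we used $j!\ge(j/e)^j$ and $e^2<8$. Also $\|\mu_{\nu_0}\|\ge1$. Both sums of probabilities in Lemma 1 therefore exceed $1-1/4-0.1-1/4=2/5$.

The measure $\mu_{\nu_0}$ is $P$ plus a random measure of expected mass $\eta$. The measure $\mu_{\nu_1}$ consists of $\mathrm{Poisson}(N)$ independent draws of weight $1/N$, plus a random measure of expected mass $\eta$. Couple these draws with those in $P_N$. By (1), (3), and (8),
$$\mathrm E|F(Q_{\nu_0})-F(P)|\le\frac\epsilon5,\qquad \mathrm E|F(Q_{\nu_1})-\mathrm EF(P_N)|\le\frac\epsilon5+\frac{3}{2\sqrt N}.$$

If (5) failed, Markov's inequality would give $\Pr\{F(Q_{\nu_0})>a\}\le1/5$ and $\Pr\{F(Q_{\nu_1})\le b\}\le1/5$, a contradiction. The interchanged bound in Lemma 1 proves (6) in the same way.

For (7), take $b-a=\delta$. Use $a=F(P)+\epsilon$ in (5), and let $b\uparrow F(P)-\epsilon$ in (6). ∎

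## 4. The Exact Worst-Case Bias

Let $\mathcal B$ be the set of entire functions $\psi$, real on the real axis, such that
$$|\psi(z)|\le C\exp(2|\operatorname{Im}\sqrt z|)$$
for some $C$. Equivalently, $x\mapsto\psi(x^2)$ is bounded on the real line and has exponential type at most 2 (Boas 1954, Chap. 6). Define
$$\Psi(t)=\sup\Big\{\frac1t\int_0^t\psi(v)\,dv-\psi(0):\ \psi\in\mathcal B,\ 0\le\psi\le1\text{ on }[0,\infty)\Big\}.$$
Let $\Psi_c(t)$ be the same supremum restricted to functions that are nondecreasing on $[0,\infty)$.

**Theorem 2.** *Fix $t>0$, and let $n,N\to\infty$ with $n\log n/N\to t$.*

*(a) Let $F_n$ be $(n,\delta_n,\beta_n)$-checkable risk functionals on arbitrary spaces, where $\delta_n,\beta_n\to0$. Then $\limsup B_N(F_n)\le\Psi(t)$. If every $F_n$ is a chance family, then $\limsup B_N(F_n)\le\Psi_c(t)$.*

*(b) Each bound in (a) is attained by a sequence of functionals on finite spaces.*

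*(c) For all $t>0$,*
$$\frac t2-\frac{t^2}9\le\Psi(t)\le\frac t2,\qquad \frac t8-\frac{t^2}{96}\le\Psi_c(t)\le\frac t8.$$

Thus the term $n\log n/N$ in (7) has the right order. With $n\to\infty$ first and then $\delta\to0$, reducing the worst-case bias to $\delta$ takes
$$N\sim\frac{n\log n}{2\delta}\ \text{ in general},\qquad N\sim\frac{n\log n}{8\delta}\ \text{ for chance families}.$$

We prove (a) in §§4.1–4.3, (b) in §4.4, and (c) in §4.5.

### 4.1. Comparing Two Profiles

Fix any sequence of laws $P=P^{(n)}$, and put $\Lambda=n\log n$. From now on, weights are measured in units of $1/\Lambda$. That is, for a fixed profile $\nu$, we build $Q_\nu$ from the image of $\nu$ under $v\mapsto v/\Lambda$.

Call a profile *regular* if it has mass one and finite mean. Write
$$\Phi_n(\nu)=\mathrm EF_n(Q_\nu),\qquad T_\nu(y)=\int_{v>y}\frac{\nu(dv)}v.$$
On $L^1(0,\infty)$, define
$$p(T)=\max\Big\{\int T_+,\int T_-\Big\},\qquad p_c(T)=\sup_{y\ge0}\int_y^\infty T.$$
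Both are sublinear, and $0\le p_c\le p\le\|\cdot\|_1$.

**Lemma 2.** *For regular $\nu$ and $\nu'$, we have $F_n(Q_\nu)-\Phi_n(\nu)\to0$ in probability, and*
$$\Phi_n(\nu)-\Phi_n(\nu')\le p(T_\nu-T_{\nu'})+o(1).$$
*For chance families, $p$ may be replaced by $p_c$.*

**Proof.** For a finite vector $w\ge0$ with sum at most one, let
$$A(w)=\mathrm EF_n\Big(\sum_jw_j\mathbf e_{Y_j}+\big(1-\sum_jw_j\big)P\Big).$$
For any finite vector $w\ge0$, let $T_w(y)=\#\{j:\Lambda w_j>y\}/\Lambda$. The function $A$ is symmetric, so we may sort vectors decreasingly and pad them with zeros. Then $\sum_j(w_j-w'_j)_\pm=\int(T_w-T_{w'})_\pm$. Using the same $Y_j$ for both vectors, we obtain from (1)
$$A(w)-A(w')\le p(T_w-T_{w'}). \tag{11}$$

Now suppose that $F_n$ is a chance family, and let $\eta=p_c(T_w-T_{w'})$. For all $c\ge0$,
$$\sum_j(w_j-c)_+\le\sum_j(w'_j-c)_++\eta.$$
Cap the entries of $w$ at a common level so as to remove mass $\min\{\eta,\sum_jw_j\}$, and call the result $w''$. Then $A(w)\le A(w'')+\eta$, and $\sum_j(w''_j-c)_+\le\sum_j(w'_j-c)_+$ for all $c\ge0$.

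The last condition is weak majorization. It implies that $w''$ is a convex combination of vectors obtained from $w'$ by permuting entries and setting some to zero (Marshall et al. 2011, Chap. 4). The function $A$ is convex. Setting an entry to zero replaces $\mathbf e_{Y_j}$ by its mean $P$, which cannot increase $A$, by Jensen's inequality. Hence $A(w'')\le A(w')$, and (11) holds with $p_c$.

For the Poisson weights of $\mu_\nu$, the variable $T_w(y)$ has mean $T_\nu(y)$ and variance $T_\nu(y)/\Lambda$. Dominated convergence gives
$$\mathrm E\|T_w-T_\nu\|_1\le\int\min\{2T_\nu,\sqrt{T_\nu/\Lambda}\}\to0.$$
In particular, $\|\mu_\nu\|\to1$ in mean. Normalizing the weights changes $T_w$ by at most $|\|\mu_\nu\|-1|$ in $L^1$. Taking expectations in (11), or in its version with $p_c$, now proves the stated inequalities.

Applied to two independent copies of the normalized weights, (11) also shows that $A$ concentrates at $\Phi_n(\nu)$. Given the weights, the variance of $F_n(Q_\nu)$ is at most one quarter of the sum of their normalized squares. This sum tends to zero in probability, because $\mathrm E\sum_jw_j^2=\Lambda^{-1}\int v\,\nu(dv)$. ∎

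### 4.2. Undetectable Changes of Profile

Use the Fourier transform $\hat h(\omega)=\int_{\mathbb R^2}h(x)e^{-i\omega\cdot x}dx$. Let $\mathcal S$ be the vector space of real functions $S$ for which $x\mapsto S(|x|^2)$ is a Schwartz function whose transform has compact support in $\{|\omega|>2\}$. Such an $S$ is smooth on $[0,\infty)$, and it and its derivatives decay faster than every power.

The signed measure
$$\sigma_S(dv)=vS''(v)\,dv-S(0)\mathbf e_0(dv)$$
has total mass zero, and $T_{\sigma_S}=-S'$.

**Lemma 3.** *Under the assumptions of Theorem 2(a), let $S\in\mathcal S$, and suppose that $\nu$ and $\nu'=\nu+\sigma_S$ are regular. Then $\Phi_n(\nu')-\Phi_n(\nu)\to0$.*

**Proof.** Choose $\kappa\in(0,1]$ so that the transform of $S(|x|^2)$ vanishes for $|\omega|^2<4(1+\kappa)^2$. Put $M=(1+\kappa)n$ and $\ell=\Lambda/M=(\log n)/(1+\kappa)$. By (9) and two integrations by parts,
$$\lambda'_r-\lambda_r=\Lambda\int_0^\infty q_r(v/\ell)S''(v)\,dv-MS(0)1_{\{r=1\}}=\frac\Lambda{\ell^2}\int_0^\infty q_r''(v/\ell)S(v)\,dv, \tag{12}$$
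where $q_r''=q_{r-2}-2q_{r-1}+q_r$.

We use two classical facts about the Bessel function $J_0$ and the Laguerre polynomials $\mathcal L_j$ (Szegő 1975, §§5.4 and 7.21). For $z\ge0$,
$$\int_0^\infty q_j(u)J_0(2\sqrt{zu})\,du=e^{-z}\mathcal L_j(z),\qquad|\mathcal L_j(z)|\le e^{z/2}.$$
In polar coordinates, they show that the transform of $q_j(|x|^2/\ell)$ has modulus at most $\pi\ell e^{-\ell|\omega|^2/8}$. Write the last integral in (12) over the plane, with $v=|x|^2$, and apply Parseval's identity. Uniformly in $r$,
$$|\lambda'_r-\lambda_r|\le C\,\frac\Lambda\ell\,e^{-\ell(1+\kappa)^2/2}=O(n^{(1-\kappa)/2}). \tag{13}$$

Let $R=n^{\kappa/5}$. To both random measures, add independent atoms of weights $u/M$, where the values $u$ form a Poisson process of intensity $M/R^3$ on $(0,2R]$. Their expected total mass is $2/R$, so they change $F_n$ by $o(1)$ in probability. They leave (12) unchanged. For $r+1\le R$, they ensure that
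$$\lambda_r\ge\frac M{R^3}\int_0^{2R}q_r(u)\,du\ge\frac M{2R^3},$$
because $q_r$ is a density with mean $r+1$. Hence, by (13),
$$\sum_{r+1\le R}\big(\sqrt{\lambda'_r}-\sqrt{\lambda_r}\big)^2\le\sum_{r+1\le R}\frac{(\lambda'_r-\lambda_r)^2}{\lambda_r}=O(R^4n^{-\kappa})\to0.$$

For large $n$, the remaining terms sum to at most
$$\sum_{r+1>R}|\lambda'_r-\lambda_r|\le\Lambda\int_0^\infty\Pr\{\mathrm{Poisson}(v/\ell)>R-1\}\,|S''(v)|\,dv.$$
This also tends to zero. For $v\le\sqrt R$, the Poisson probability is smaller than every power of $1/n$, and so is the integral of $|S''|$ over $v>\sqrt R$. By (10), $\Delta\to0$.

The right side of Lemma 1, applied to the augmented profiles, therefore tends to $\kappa/(1+\kappa)>0$. Suppose that $|\Phi_n(\nu')-\Phi_n(\nu)|$ stayed away from zero along a subsequence. Take the test for $(\gamma-\delta_n,\gamma)$ with $\gamma$ midway between the two values. By Lemma 2, the smaller of the two left sides in Lemma 1 would tend to zero, a contradiction. ∎

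### 4.3. Duality and the Upper Bound

Let $H=t^{-1}1_{(0,t)}$, so that $H=T_{\mathbf e_t}-T_{\mathbf e_0}$.

**Lemma 4.** *We have $\inf_{S\in\mathcal S}p(H+S')\le\Psi(t)$ and $\inf_{S\in\mathcal S}p_c(H+S')\le\Psi_c(t)$.*

**Proof.** The functional $\bar p(T)=\inf_Sp(T+S')$ is sublinear and bounded by $\|T\|_1$. By the Hahn–Banach theorem, there is a real $\psi\in L^\infty$ such that $\int\psi T\le\bar p(T)$ for all $T$, with equality at $H$. Since $\bar p(\pm S')=0$, we have $\int\psi S'=0$ for every $S\in\mathcal S$.

We claim that $\psi$ has a version in $\mathcal B$ with $\psi(0)=0$. For a Schwartz function $h$ on the plane, let $\bar h(\rho)$ be its average over the circle of radius $\rho$. The formula
$$D(h)=-\int_0^\infty\psi(\rho^2)\bar h'(\rho)\,d\rho$$
defines a rotation-invariant tempered distribution. If $\hat h$ has compact support in $\{|\omega|>2\}$, then the real and imaginary parts of $\bar h(\sqrt v)$ lie in $\mathcal S$, so $D(h)=0$. Thus the transform of $D$ is supported in $\{|\omega|\le2\}$.

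By the Paley–Wiener–Schwartz theorem, $D$ is a radial entire function $f$ of exponential type at most 2. Put $G(\rho)=\int_0^\rho2\pi sf(s,0)\,ds$. For radial $h$ of compact support, integration by parts gives $D(h)=-\int G\bar h'$. The derivative $\bar h'$ can be any smooth function with compact support in $(0,\infty)$. Hence $\psi(\rho^2)=G(\rho)$ almost everywhere. The function $G$ is even, entire, of type at most 2, bounded on the real line, and zero at the origin. This proves the claim.

For disjoint intervals $I$ and $I'$, take $T=1_I/|I|-1_{I'}/|I'|$. Since $p(T)=1$, the oscillation of $\psi$ on $[0,\infty)$ is at most one. After adding a constant, $\psi$ is admissible in the definition of $\Psi$. Therefore
$$\bar p(H)=\frac1t\int_0^t\psi-\psi(0)\le\Psi(t).$$

The same argument applies to $p_c$. In that case $p_c(T)=0$ whenever $I$ lies to the left of $I'$, so $\psi$ is also nondecreasing. ∎

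**Proof of Theorem 2(a).** Fix $S\in\mathcal S$, and write $\sigma=\sigma_S$. For an integer $J>\|\sigma\|$, put $\theta=\|\sigma\|/J$ and $s=(1-\theta)/J$. Define
$$\nu_j=(1-\theta)\mathbf e_0+js(\mathbf e_t-\mathbf e_0)+|\sigma|/J,\qquad j=0,\ldots,J.$$
Both $\nu_j$ and $\nu_j+s\sigma$ are regular. By Lemma 3, their values of $\Phi_n$ differ by $o(1)$. By Lemma 2,
$$\Phi_n(\nu_{j+1})-\Phi_n(\nu_j+s\sigma)\le s\,p(H+S')+o(1).$$
Sum over $j<J$. Lemma 2 also compares $\nu_0$ with $\mathbf e_0$ and $\nu_J$ with $\mathbf e_t$, at a total cost of at most $3\theta+o(1)$. We obtain
$$\Phi_n(\mathbf e_t)-\Phi_n(\mathbf e_0)\le p(H+S')+3\theta+o(1).$$

Here $\Phi_n(\mathbf e_0)=F_n(P)$. The law $Q_{\mathbf e_t}$ is the empirical law of $\mathrm{Poisson}(\Lambda/t)$ draws, and $\Lambda/(tN)\to1$. Hence $\Phi_n(\mathbf e_t)=\mathrm EF_n(P_N)+o(1)$.

Let $n\to\infty$, then $J\to\infty$, and apply Lemma 4. The upward bias is asymptotically at most $\Psi(t)$. Applying this to $-F_n$, which is $(n,2\delta_n,\beta_n)$-checkable, bounds the downward bias. For chance families, use $p_c$ throughout; their bias is nonnegative by Jensen's inequality. The laws $P^{(n)}$ were arbitrary, so (a) follows. ∎

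### 4.4. Functionals That Attain the Bound

Fix $\kappa\in(0,1)$, and put $\ell=(1-\kappa)^2\log n$. We first show that every $\chi\in\mathcal B$ has an expansion
$$e^{-\kappa u}\chi(\ell u)=\sum_{r\ge0}c_rq_r(u),\qquad\sum_r|c_r|=O(n^{(1-\kappa)/2}). \tag{14}$$
Let $\ell_1=(1-\kappa)\log n$. Then $c_r$ is $(1-\kappa)^rr!$ times the coefficient of $z^r$ in $e^z\chi(\ell_1z)$. On $|z|=r$, with $y=|\operatorname{Im}\sqrt z|$, we have $\operatorname{Re}z=r-2y^2$. Thus
$$|e^z\chi(\ell_1z)|\le C\exp(r-2y^2+2\sqrt{\ell_1}\,y)\le Ce^{r+\ell_1/2}.$$
Cauchy's estimate and Stirling's formula give $|c_r|\le C'(1-\kappa)^r\sqrt{r+1}\,n^{(1-\kappa)/2}$, which proves (14).

Note also that $\mathcal B$ is closed under differentiation. This follows from Cauchy's estimate on unit circles, because $|\operatorname{Im}\sqrt z|^2=(|z|-\operatorname{Re}z)/2$ is 1-Lipschitz.

**Proof of Theorem 2(b).** If $\psi$ is admissible for $\Psi$, define $\phi$ by
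$$\phi(0)=0,\qquad \phi'(u)=e^{-\kappa u}\psi(\ell u).$$
If $\psi$ is admissible for $\Psi_c$, subtract a constant so that $\psi(0)=0$, and instead define
$$\phi(0)=\phi'(0)=0,\qquad\phi''(u)=e^{-\kappa u}\ell\psi'(\ell u).$$
In both cases $0\le\phi'\le1$ and $|\phi'(u)-\psi(\ell u)|\le u$.

On a space with $N^3$ points, let
$$F_n(P)=\frac1n\sum_y\phi(nP(y)).$$
This is a risk functional, since $F_n(P)-F_n(Q)\le\sum_y(P(y)-Q(y))_+$. In the second case, $\phi$ is a countable supremum of affine functions with slopes in $[0,1]$, so $F_n$ has the form (2).

The derivative of $\sum_rg(r)q_r(u)$ is $\sum_r[g(r+1)-g(r)]q_r(u)$. Summing the coefficients in (14) once or twice therefore gives $\phi(u)=\sum_rg(r)q_r(u)$, where
$$\sup_r|g(r+1)-g(r)|=O(n^{(1-\kappa)/2}\log n).$$

Take $\mathrm{Poisson}(n)$ replications. The counts $K_y$ of the outcomes are independent Poisson variables with means $nP(y)$. Hence $n^{-1}\sum_yg(K_y)$ is unbiased for $F_n(P)$. Its variance is $O(n^{-\kappa}\log^2n)$ uniformly in $P$, because $\operatorname{Var}g(K_y)$ is at most $nP(y)$ times the squared Lipschitz constant of $g$. By Chebyshev's inequality, $F_n$ is $(n,n^{-\kappa/3},\beta_n)$-checkable with $\beta_n\to0$.

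Let $P$ be uniform. Then $F_n(P)\to\psi(0)$. With probability tending to one, the $N$ observations are distinct, and on that event
$$F_n(P_N)=\frac Nn\phi(n/N)\to\frac1{t'}\int_0^{t'}\psi,\qquad t'=(1-\kappa)^2t.$$
Letting $\kappa\to0$ and $\psi$ approach the supremum along a diagonal sequence proves (b). ∎

**Remark 2.** Shifting the acceptance threshold cannot always compensate for this bias. Add two outcomes $y_0,y_1$ to the space, and add the term $P(y_1)$ to $F_n$. The new functional is still checkable. Laws on $\{y_0,y_1\}$ take every value in $[0,1]$ and have no bias. For any gap smaller than the limiting bias, there are then two laws with that gap that the plug-in estimate orders incorrectly with probability tending to one.

### 4.5. The Constants

**Proof of Theorem 2(c).** If $\psi$ is admissible for $\Psi$, then $G(x)=\psi(x^2)-1/2$ is even, has type at most 2, and satisfies $|G|\le1/2$. Bernstein's inequality bounds the supremum of a derivative by the type times the supremum of the function (Boas 1954, Chap. 11). Hence $|G''|\le2$ and $\psi(v)-\psi(0)\le v$, so $\Psi(t)\le t/2$. The choice $\psi(v)=\sin^2\sqrt v\ge v-v^2/3$ gives the lower bound.

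If $\psi$ is admissible for $\Psi_c$, then $f(x)=\psi'(|x|^2)/\pi$ is nonnegative on $\mathbb R^2$ and has integral at most one. For $\zeta\in\mathbb C^2$, we have $|\operatorname{Im}\sqrt{\zeta_1^2+\zeta_2^2}|\le|\operatorname{Im}\zeta|$. The Paley–Wiener–Schwartz theorem therefore places the support of $\hat f$ in the disc of radius 2.

A theorem of Siegel states that a continuous positive definite function $h$ supported in a centered ball $D\subset\mathbb R^d$ satisfies $\int h\le2^{-d}|D|\,h(0)$; see Kolountzakis and Révész (2003). Applying it to $h(\omega)=\operatorname{Re}[\hat f(\omega)e^{i\omega\cdot x}]$ gives $f(x)\le1/(4\pi)$. Thus $\psi'\le1/4$ and $\Psi_c(t)\le t/8$.

For the lower bound, take $\psi(0)=0$ and $\psi'(v)=J_1(\sqrt v)^2/v$. This is admissible, because $J_1$ has type 1 and $\int_0^\infty J_1(x)^2\,dx/x=1/2$. Moreover,
$$\frac{J_1(x)}x=\frac1\pi\int_{-1}^1\sqrt{1-s^2}\cos(xs)\,ds\ge\frac12-\frac{x^2}{16}.$$
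Hence $\psi'(v)\ge1/4-v/16$, and integrating twice completes the proof. ∎

## 5. Selection Under General Constraints

Consider $k\ge2$ solutions. Solution $i$ has a primary output $X_i$ and a secondary output $Y_i$ with law $P_i$. The problem is
$$\max_i\ \mathrm EX_i\qquad\text{s.t.}\quad F_s(P_i)\le\gamma_s,\quad s=1,\ldots,m.$$
Replications are independent and identically distributed, and $(X_1,\ldots,X_k)$ is jointly normal. Dependence within a replication is otherwise arbitrary, so common random numbers are allowed. The procedure and error allocation below are those of Hong et al. (2015), with Procedure 1 in place of their binomial test.

### 5.1. The Procedure

**Procedure 2 (Selection with Plug-In Feasibility Tests)**

*Initialization.* Choose an indifference-zone parameter $\delta_X>0$ and an error allowance $\alpha\in(0,1)$. Put $\alpha'=\alpha/(m+k-1)$ and $N=N(n,\delta,\alpha')$.

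*Feasibility Test.* Take $N$ replications of every solution. Retain solution $i$ if its empirical law $P_{i,N}$ satisfies $F_s(P_{i,N})\le\gamma_s-2\delta$ for all $s$.

*Selecting the Best.* Apply procedure $\mathcal{KN}$ of Kim and Nelson (2001) to the retained solutions, if any. Use the same $N$ replications as its first stage, with parameters $\delta_X$ and $h^2=(N-1)[(2\alpha')^{-2/(N-1)}-1]$.

### 5.2. Error Allocation and Statistical Validity

**Theorem 3.** *Suppose that each $F_s$ is an $(n,\delta,1/8)$-checkable risk functional. Suppose also that $F_s(P_1)\le\gamma_s-4\delta$ for all $s$, and that $\mathrm EX_1\ge\mathrm EX_i+\delta_X$ for every other feasible $i$. Then Procedure 2 selects solution 1 with probability at least $1-\alpha$.*

**Proof.** By Corollary 1, solution 1 fails the first stage with probability at most $m\alpha'$. Each infeasible solution passes with probability at most $\alpha'$.

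For a feasible $i\ne1$, consider $\mathcal{KN}$ run on the pair $\{1,i\}$ alone. Its first-stage size is deterministic, so the pairwise bound of Kim and Nelson (2001) shows that $i$ eliminates 1 with probability at most $\alpha'$. If $i$ eliminates 1 in Procedure 2, it also does so in this isolated comparison. The total error is at most $(m+k-1)\alpha'=\alpha$. ∎

**Remark 3.** The first-stage size has order $n\log(2n)/\delta+\log((m+k)/\alpha)/\delta^2$. The costs of complex constraints and of multiple comparisons are thus added. Repeating the original tests and taking majority votes would multiply $n$ by $\log((m+k)/\alpha)$.

## 6. Examples

### 6.1. Requirements Closed Under Mixing

Let $\Omega$ be countable, and let $\mathcal K$ be a nonempty convex set of acceptable laws. Convexity means that randomizing between acceptable solutions remains acceptable. The minimax theorem on the compact set $[0,1]^\Omega$ gives
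$$F(P):=d(P,\mathcal K)=\sup_{f\in[0,1]^\Omega}\Big\{\int f\,dP-\sup_{Q\in\mathcal K}\int f\,dQ\Big\}.$$
By separability of the space of laws, countably many $f$ suffice. Thus $F$ is a chance family.

The next result shows that these chance constraints can be checked by sample averages whenever $\mathcal K$ has a distribution-free test with a margin. Only one test is assumed.

**Corollary 2.** *Suppose that $F=d(\cdot,\mathcal K)$ has an $(n,1/8)$-test for $(\delta,2\delta)$, and let $N=N(n,\delta,\alpha)$. Then accepting when $F(P_N)\le3\delta$ is an $(N,\alpha)$-test for $(0,4\delta)$.*

**Proof.** Here $\epsilon\le\delta/4$. If $F(P)=0$, then (3)–(5) give $F(P_N)\le3\delta$ with probability at least $1-\alpha$. If $F(P)>4\delta$, combine (3) with Jensen's inequality $\mathrm EF(P_N)\ge F(P)$. ∎

### 6.2. Chance Constrained Programs

Let $x$ range over any countable decision set, with a known objective $c(x)$ and a violation event $A_x\subseteq\Omega$. Put
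$$V_P(\gamma)=\sup\{c(x):P(A_x)\le\gamma\},$$
where $\sup\varnothing=-\infty$. Guarantees for the sample approximation $V_{P_N}$ usually rely on finiteness or regularity of the problem (Luedtke and Ahmed 2008). For the optimal value, it is enough that some distribution-free method succeeds.

**Corollary 3.** *Suppose that, for every $\gamma$, some procedure has the following properties under every $P$: it uses at most $n$ observations in expectation, and with probability at least $7/8$ it returns a value in $[V_P(\gamma-\delta),V_P(\gamma)]$. Then, for $N=N(n,\delta,\alpha/2)$ and every $P$ and $\gamma$,*
$$\Pr\{V_P(\gamma-3\delta)\le V_{P_N}(\gamma)\le V_P(\gamma+3\delta)\}\ge1-\alpha.$$

**Proof.** For $-\infty\le v<\sup c$, the risk functional $F_v(P)=\inf\{P(A_x):c(x)>v\}$ satisfies
$$F_v(P)<\gamma\ \Longrightarrow\ V_P(\gamma)>v\ \Longrightarrow\ F_v(P)\le\gamma.$$
Accepting when the returned value exceeds $v$ makes $F_v$ $(n,\delta',1/8)$-checkable for every $\delta'>\delta$. Letting $\delta'\downarrow\delta$ shows that (7), and hence the deviation bounds of Corollary 1, hold for $F_v$.

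For the upper inequality, take $v=V_P(\gamma+3\delta)$; the case $v=\sup c$ is trivial. Then $F_v(P)\ge\gamma+3\delta$, so $F_v(P_N)>\gamma$ with probability at least $1-\alpha/2$.

For the lower inequality, every $v<V_P(\gamma-3\delta)$ has $F_v(P)\le\gamma-3\delta$. Thus $V_{P_N}(\gamma)>v$ with probability at least $1-\alpha/2$. Let $v$ increase to $V_P(\gamma-3\delta)$. ∎

The corollary concerns the optimal value. It does not assert that every empirical optimizer is feasible.

## 7. Conclusions

The fixed-sample test behind CCSB extends to every constraint that is Lipschitz in total variation and admits distribution-free tests of bounded expected cost. After a fourfold increase in tolerance, its leading cost is at most of order $(\log n)/\delta$ times theirs. When the competing tests have vanishing tolerance and error, the worst-case bias has an exact limit, with leading constants $1/2$ in general and $1/8$ for chance families.

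The results have three limits. First, the competing tests must be valid for all output laws, so larger gains remain possible under distributional assumptions. Second, the finite-sample constants are conservative, and the binomial calculation of Hong et al. (2015) is much better for a few ordinary chance constraints. Third, our extremal chance families use randomized constraints. For families of indicators, the logarithm is necessary by the example in §1, but we do not know whether the factor $1/\delta$ is.
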